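# The Matrix–Vector Complexity of MUSIC in White Noise: From $\log^* M$ to $\log M$ According to the Beampattern

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fast variants of MUSIC access the sample covariance only through its products with vectors. At a constant spectral gap, their known guarantees require on the order of $\log M$ products for $M$ antennas, and this many are necessary for unstructured matrices. We determine how many are needed in array processing. The array is any set of $M$ sites on a half-wavelength linear grid. The snapshots are Gaussian with white noise of known power, their number is proportional to $M$, and the array-level signal-to-noise ratio is a constant above the eigenvalue separation threshold. For one target, computing the pseudo-spectrum to a small fixed accuracy takes
$$\log^* M+\Theta(\log\chi)\pm O(1)$$
products, where $\log^*$ is the iterated logarithm and $\chi$ is an explicit index of the beampattern. The lower bound holds for all adaptive randomized algorithms. Uniform, two-level nested and coprime arrays need $\log^*M\pm O(1)$ products, while Golomb rulers of polynomial aperture need $\Theta(\log\log M)$. The upper bound extends to a fixed number of targets in random directions. For uniform arrays it allows any directions that keep the signal eigenvalues above the threshold.

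## I. Introduction

Massive-MIMO radars synthesize hundreds or thousands of channels, and must estimate angles of arrival (AoA) within each frame. MUSIC [2] gives high resolution, but it needs the dominant eigenspace of an $M\times M$ sample covariance $\mathbf S$. Fast implementations therefore work with a few products $\mathbf S\mathbf v$. Column sampling, subspace iteration and the Lanczos method are all of this kind.

Li, Wang, Zhang, Cao and Zhao [1] proposed to judge such methods by the error in the pseudo-spectrum. After $t$ block iterations with $K$ targets, their bound is of order $M\sqrt K(\sigma_{K+1}/\sigma_K)^{t+1}$. For weak targets the eigenvalue ratio is a constant, and the bound requires $t\gtrsim\log M$.

The same logarithm appears throughout the literature. Block Krylov methods use $O(K\log M)$ products at a constant gap [4], and sketches that estimate all row norms of a matrix use $O(\log M)$ [8]. For general matrices, the logarithm in eigenvector computation cannot be removed [5]; see [6], [7] for later results on low-rank approximation. Shorter Lanczos runs are known to suffice when $M$ is fixed and the number of snapshots grows [3]. Sharp lower bounds for first-order methods are known for signals with independent coordinates and a fixed number of iterations [9].

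None of these results settles the question for a large array. The hard instance in [5] has a uniformly random eigenvector, whereas a steering vector lies on a known curve determined by the antenna positions. We determine how much this knowledge is worth. Our contributions, in the model of Section II, are the following.

- We define a *beam index* $\chi$ from the beampattern. We give an algorithm that computes the MUSIC subspace to accuracy $\varepsilon$ with $\log^*M+O(\log(\chi/\varepsilon))$ products, for one target or a fixed number of randomly placed targets (Theorem 1).
- For every array and one target, we prove that $\log^*M+\Omega(\log\chi)-O(1)$ products are necessary, even to find a vector weakly correlated with the steering vector (Theorem 2).
- We deduce that the smallest possible single-target cost, $\log^*M+O(1)$, is attained exactly by the arrays whose additive energy has order $M^3$ (Section V).

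The elimination step of our algorithm follows distilled sensing [10], with a tower schedule like the one used for best-arm identification in [11]. The round-by-round control of information and the use of truncated likelihoods come from [12] and [5]. The conditioning of a Wishart matrix on adaptive queries comes from [13]. The main new tool is Lemma 5, which limits the progress of every adaptive algorithm using only the *pairwise* correlations of the steering vectors.

Section II gives the model, Section III the algorithm, and Section IV the bounds. Section V evaluates them on specific arrays, and Section VI concludes. All proofs are in the Appendix.

*Notation.* Logarithms are natural, and $\log^*M$ is the number of times $\log$ must be applied to $M$ to reach a value at most $1$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\sigma_i$ is the $i$-th largest singular value. A *standard* Gaussian vector or matrix has independent $\mathcal{CN}(0,1)$ entries. Positive constants $c,C$ may depend on the fixed model parameters and on the failure probability $\delta$, but never on $M$, the array or $\varepsilon$.

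## II. Subspace Methods with Matrix–Vector Products

### A. System Model

An array is a set $X\subset\mathbb Z$ of $M$ sites, measured in half wavelengths. A direction is described by $\omega=\pi\sin\theta$. The unit steering vector and the beampattern are
$$\mathbf a(\omega)=M^{-1/2}(e^{ix\omega})_{x\in X},\qquad B(\omega)=\frac1M\sum_{x\in X}e^{ix\omega}.$$
Let $\nu$ be the uniform probability measure on $[-\pi,\pi)$. Then
$$\mathbf a(\omega)^H\mathbf a(\omega')=B(\omega'-\omega),\qquad \int\mathbf a\mathbf a^H d\nu=\frac{\mathbf I}{M},\qquad\int|B|^2d\nu=\frac1M. \tag{1}$$

For $K$ targets, let $\mathbf A=[\mathbf a(\omega_1),\dots,\mathbf a(\omega_K)]$, and let $\boldsymbol\Sigma$ be the source covariance. The matrix $\mathbf S$ is the sample covariance of $N$ independent $\mathcal{CN}(0,\mathbf R)$ snapshots, where
$$\mathbf R=\mathbf I+\mathbf H,\qquad \mathbf H=\mathbf A\boldsymbol\Sigma\mathbf A^H.$$
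Throughout, $K$ is fixed and $M/N\to\gamma\in(0,\infty)$. For the upper bound we assume, with known constants $\Lambda$ and $\lambda_0$, that
$$\|\boldsymbol\Sigma\|\le\Lambda,\qquad \sigma_K(\mathbf H)\ge\lambda_0>\sqrt\gamma. \tag{2}$$
The second inequality is the usual condition for $K$ sample eigenvalues to separate from the noise. For random directions, (2) need only hold with probability tending to one.

### B. Subspace Detection and Its Cost

Let $\mathbf U_K$ contain the $K$ leading eigenvectors of $\mathbf S$. The MUSIC pseudo-spectrum is
$$P_{\rm music}(\omega)=\|(\mathbf I-\mathbf U_K\mathbf U_K^H)\mathbf a(\omega)\|^{-2}.$$
An algorithm knows the array and the model constants. It chooses vectors $\mathbf v$, adaptively and possibly at random, and receives the exact products $\mathbf S\mathbf v$. Its cost is the number of products. Other arithmetic is not counted, and the algorithm has no other access to the data.

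### C. The Beam Index

**Definition.** The *beam index* $\chi=\chi(X)$ is the least integer $n\ge2$ such that
$$\nu\{\omega:|B(\omega)|\ge1/n\}\ \ge\ e^{-n}/M. \tag{3}$$

Thus about $Me^{\chi}$ randomly pointed beams suffice for one of them to have correlation at least $1/\chi$ with a given target. Proposition 1 below shows that $\chi\le\lceil\sqrt{2M}\rceil$ for every array.

## III. The Distilled MUSIC Method

The method searches for a good starting block and then applies subspace iteration, as in the second method of [1].

The search keeps a list of candidate beams. If $\alpha M$ candidates remain, the fluctuation of $\mathbf S$ on their span is at most $\alpha^{1/3}$, while a beam that sees a target keeps its response. One random product in that span therefore cuts the list to $M\exp(-\alpha^{-1/3})$ beams. This recursion ends within $\log^*M$ rounds.

The input is an integer $n\ge2$, specified in Theorem 1, and an accuracy $\varepsilon$. The parameters are
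$$J=\lceil C_1Me^n\rceil,\quad \vartheta=c_2/n^2,\quad x_1=C_3n^4,\quad x_{s+1}=\min\{e^{x_s/3},M^{1/6}\},$$
$$t=\lceil C_4\log n\rceil,\qquad t'=\lceil C_5\log(n/\varepsilon)\rceil.$$
The constants are chosen in the order listed, and $\mu$ is the constant of Lemma 1. We write $\mathbf P_T$ for the projector onto the span of the beams indexed by $T$. All vectors $\mathbf g,\mathbf g_s$ and $M\times K$ matrices $\mathbf G$ are fresh standard Gaussians.

**Algorithm 1: Distilled MUSIC**

1. If $n>M^{1/100}$, set $\mathbf F=\mathbf G$ and go to Step 6.
2. *Beams.* Draw $\mathbf b_1,\dots,\mathbf b_J$ as steering vectors with independent uniform directions. If $n>\frac1{10}\log M$, set $T=\{1,\dots,J\}$ and $\mathbf Y=(\mathbf S/\mu)^t\mathbf G$, and go to Step 5.
3. *Screening.* Set $T_1=\{j:|\mathbf b_j^H(\mathbf S/\mu)^t\mathbf g|\ge\vartheta\}$.
4. *Distillation.* For $s=1,2,\dots$, as long as $x_s<M^{1/6}$, set
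$$T_{s+1}=\{j\in T_s:|\mathbf b_j^H(\mathbf S-\mathbf I)\mathbf P_{T_s}\mathbf g_s|\ge2^{-s}\vartheta\}.$$
Let $T$ be the last list, and set $\mathbf Y=(\mathbf S-\mathbf I)\mathbf P_T\mathbf G$.
5. *Selection.* Let $\mathbf F$ consist of $K$ beams from $T$ that maximize $|\det(\mathbf F^H\mathbf Y)|$.
6. *Refinement.* Return an orthonormal basis $\tilde{\mathbf U}$ of the range of $\mathbf S^{t'}\mathbf F$.

Each distillation round uses one product, whatever the value of $K$.

## IV. Performance Bounds

### A. Upper Bound for Distilled MUSIC

**Theorem 1.** *Assume (2), fix $\delta\in(0,1)$, and suppose that one of the following holds.*

*(a) $n=\chi(X)$, and either $K=1$ with an arbitrary direction, or the $K$ directions are independent with law $\nu$.*

*(b) $X\subset\{0,\dots,L-1\}$, $n=\lceil2+\log(L/M)\rceil$, and the directions are arbitrary.*

*Then, for all large $M$ and all $\varepsilon\in(0,1/2)$, Algorithm 1 uses at most $\log^*M+C\log(n/\varepsilon)$ products. With probability at least $1-\delta$, its output satisfies*
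$$\|\tilde{\mathbf U}\tilde{\mathbf U}^H-\mathbf U_K\mathbf U_K^H\|\le\varepsilon.$$

By the triangle inequality, the resulting pseudo-spectrum obeys the two-sided bound
$$\Big|\sqrt{P_{\rm music}(\omega)/\tilde P_{\rm music}(\omega)}-1\Big|\le\varepsilon\sqrt{P_{\rm music}(\omega)}\qquad\text{for all }\omega.$$
For a uniform array, part (b) applies with $n=2$.

### B. Lower Bound for All Algorithms

**Theorem 2.** *Let $\mathbf R=\mathbf I+\lambda\,\mathbf a(\omega)\mathbf a(\omega)^H$, where $\lambda>0$ is fixed and $\omega$ has law $\nu$. Fix $\delta\in(0,1)$. There are $c,C>0$ such that the following holds for all large $M$ and every array of $M$ sites. If an algorithm uses at most*
$$\log^*M+c\log\chi(X)-C$$
*products and returns a unit vector $\hat{\mathbf v}$, then*
$$\Pr\{|\hat{\mathbf v}^H\mathbf a(\omega)|^2>M^{-3/4}\}\le\delta.$$

Taking $\hat{\mathbf v}=\mathbf a(\hat\omega)$ shows that, with this budget, an AoA estimate falls in the half-power main lobe with probability at most $\delta$.

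### C. Complexity of the Pseudo-Spectrum

Consider one target of fixed strength $\lambda>\sqrt\gamma$. Let $Q_\varepsilon(X)$ be the least number of products with which some algorithm, for every target direction and with probability at least $2/3$, returns a function $\tilde P$ satisfying
$$\sup_\omega|1/\tilde P(\omega)-1/P_{\rm music}(\omega)|\le\varepsilon.$$

**Theorem 3.** *There are $\varepsilon_0,c,C>0$, depending only on $\lambda$ and $\gamma$, such that for all $\varepsilon\le\varepsilon_0$, all large $M$ and every array of $M$ sites,*
$$\log^*M+c\log\chi(X)-C\ \le\ Q_\varepsilon(X)\ \le\ \log^*M+C\log(\chi(X)/\varepsilon).$$

## V. Examples and Analysis

The normalized additive energy of an array measures the redundancy of its baselines:
$$\mathcal E(X)=M^{-3}\,\#\{(p,q,p',q')\in X^4:p-q=p'-q'\}=M\!\int|B|^4d\nu\ \in[1/M,1].$$

**Proposition 1.** *Every array satisfies*
$$\tfrac13\log(1/\mathcal E)\le\chi\le\lceil\sqrt{2/\mathcal E}\rceil.$$
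*If $X\subset\{0,\dots,L-1\}$, then also $\chi\le2+\log(L/M)$.*

Fix $\varepsilon\le\varepsilon_0$. By Theorem 3 and Proposition 1, a family of arrays has $Q_\varepsilon=\log^*M+O(1)$ **if and only if** $\mathcal E$ is bounded away from zero. Table I lists several cases.

**Table I. Products needed for one target at fixed accuracy**

| Array | $\chi$ | $Q_\varepsilon$ |
|---|---|---|
| Uniform, two-level nested, coprime | at most $5$ | $\log^*M\pm O(1)$ |
| $M$ random sites among $L\le M^2$ (with probability $0.99$) | $\Theta(1+\log\frac LM)$ | $\log^*M+\Theta(\log\log\frac{3L}M)\pm O(1)$ |
| Golomb ruler of aperture $M^{O(1)}$ | $\Theta(\log M)$ | $\Theta(\log\log M)$ |
| Sites $1,2,4,\dots,2^{M-1}$ | $M^{\Theta(1)}$ | $\Theta(\log M)$ |

The rows are verified as follows.

1. These arrays contain an arithmetic progression of length at least $M/2$, so $\mathcal E\ge1/12$.
2. The expected number of quadruples is at most $2M^2+3M^4/L$. Hence $\mathcal E\le500M/L$ with probability at least $0.99$.
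3. A Golomb ruler has distinct nonzero differences, so $\mathcal E\le2/M$.
4. The lacunary inequality $\|B\|_{L^p}\le C\sqrt{p/M}$ for $p\ge2$ [18] gives $\nu\{|B|\ge1/n\}\le Ce^{-cM/n^2}$. Hence $\chi\ge cM^{1/3}$.

In particular, a nested array and a Golomb ruler may both have aperture of order $M^2$ and still have different complexities.

## VI. Conclusion

For one target of constant strength in white noise, with proportionally many snapshots, the beampattern determines the matrix–vector complexity of MUSIC. Every array pays $\log^*M$, and the additional cost has order $\log\chi$, up to an additive constant. Arrays with many repeated baselines thus avoid almost all of the $\log M$ cost of general eigenvector computation. We have not optimized the constants or the arithmetic outside the products. The optimal dependence on $K$, and the complexity for several adversarially placed targets on a general sparse array, remain open.

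## Appendix

### A. Analysis of the Sample Subspace and the Beams

Let $\mathbf V$ be an orthonormal basis of the range of $\mathbf H$, and put $\mathbf E=\mathbf S-\mathbf R$.

**Lemma 1.** *Under (2), there are constants $\mu,\kappa,c_1>0$ and $r\in(0,1)$ such that, with probability $1-o(1)$,*
$$\sigma_{K+1}(\mathbf S)\le r\mu,\qquad \mu\le\sigma_K(\mathbf S)\le\sigma_1(\mathbf S)\le\kappa\mu,\qquad \sigma_{\min}(\mathbf V^H\mathbf U_K)\ge c_1.$$

*Proof.* The compression $\mathbf S_\perp$ of $\mathbf S$ to the orthogonal complement of $\mathbf V$ is a white sample covariance. Hence $\sigma_{K+1}(\mathbf S)\le\|\mathbf S_\perp\|\le(1+\sqrt\gamma)^2+o(1)$. Likewise $\|\mathbf S\|\le C$.

For population covariance $\mathbf I+\lambda_0\mathbf V\mathbf V^H$, the $K$ largest sample eigenvalues converge to $(1+\lambda_0)(1+\gamma/\lambda_0)$ [14]. This exceeds $(1+\sqrt\gamma)^2$. The nonzero eigenvalues of $\mathbf S$ are those of $\mathbf Z^H\mathbf R\mathbf Z/N$, with $\mathbf Z$ standard Gaussian, so they are monotone in $\mathbf R$. Choose $r\mu<\mu$ strictly between the two limits.

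Finally, a unit vector $\mathbf w$ in the range of $\mathbf U_K$ satisfies
$$\sqrt\mu\le\|\mathbf S^{1/2}\mathbf w\|\le\sqrt{\kappa\mu}\,\|\mathbf V^H\mathbf w\|+\sqrt{r\mu}.$$
Take $c_1=(1-\sqrt r)/\sqrt\kappa$. ∎

**Lemma 2.** *In the setting of Theorem 1, let $n\le M^{1/100}$. For large $C_1$ and $C_3$, the following hold with probability at least $1-\delta/4-o(1)$, where $\tau=c/n$.*

*(i) There are indices $j_1,\dots,j_K$ with $\|\mathbf V^H\mathbf b_{j_k}\|\ge\tau$ for each $k$, and $\max_k|\mathbf b_{j_k}^H\mathbf u|\ge\tau$ for every unit $\mathbf u$ in the range of $\mathbf V$.*

*(ii) $\|\mathbf U_K^H(\mathbf I-\mathbf V\mathbf V^H)\mathbf b_j\|\le M^{-1/3}$ for all $j$.*

*(iii) $\sum_j(\|\mathbf V^H\mathbf b_j\|^2+\|\mathbf U_K^H\mathbf b_j\|^2)\le Ce^n$.*

*(iv) If $M^{-1/2}\le\alpha\le x_1^{-3}$ and $|T|\le\alpha M$, then $\|\mathbf P_T\mathbf E\mathbf P_T\|\le\alpha^{1/3}$.*

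*Proof.* (i) In case (a), let $j_k$ be the first index with $|\mathbf b_{j_k}^H\mathbf a(\omega_k)|\ge1/n$. By (3), it exists with probability at least $1-e^{-C_1}$. For $l\ne k$, the direction $\omega_l$ is independent of $\mathbf b_{j_k}$, so $\mathbb E|\mathbf b_{j_k}^H\mathbf a(\omega_l)|^2=1/M$. Outside a further event of probability $o(1)$, the matrix $[\mathbf b_{j_k}^H\mathbf a(\omega_l)]_{k,l}$ therefore has smallest singular value at least $1/(2n)$. Since $\|\mathbf A\|\le\sqrt K$, we may take $\tau=1/(2Kn)$.

In case (b), (2) gives $\sigma_{\min}(\mathbf A)^2\ge\lambda_0/\Lambda$. Thus $\max_k|\mathbf a(\omega_k)^H\mathbf u|\ge\tau_0:=\sqrt{\lambda_0/(K\Lambda)}$. Also $\|\mathbf a(\omega)-\mathbf a(\omega')\|\le L|\omega-\omega'|$ and $J\ge C_1L$. For large $C_1$, each $\mathbf a(\omega_k)$ has a beam within distance $\tau_0/2$, with the required probability. These beams satisfy (i).

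(ii) The law of $\mathbf S$ is invariant under the unitaries that fix the range of $\mathbf V$ pointwise. It therefore suffices to bound $\|\mathbf U_K^H\mathbf z\|$, where $\mathbf z$ is an independent uniform unit vector in the orthogonal complement. This norm exceeds $M^{-1/3}$ with probability at most $Ke^{-cM^{1/3}}$. Take a union bound over the $J$ beams.

(iii) The beams are independent of $\mathbf S$ and $\mathbf V$. By (1), the sum has expectation $2KJ/M$. Apply Markov's inequality.

(iv) On a fixed subspace of dimension at most $m$, the compression of $\mathbf E$ has norm at most $C(z+z^2)$, where $z=\sqrt{(m+u)/N}$, with probability at least $1-2e^{-u}$ [15, Thm. 4.6.1]. Take $u=2m\log(eJ/m)$, and a union bound over all lists of each size $m\in[\sqrt M,M]$. This gives
$$\|\mathbf P_T\mathbf E\mathbf P_T\|\le C\sqrt{\alpha(n+\log(1/\alpha))},$$
which is at most $\alpha^{1/3}$ when $C_3$ is large. ∎

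By Lemma 1 and (ii), statement (i) also holds for $\mathbf U_K$ in place of $\mathbf V$, with $c_1\tau/2$ in place of $\tau$.

The next lemma uses the maximum-volume principle [16].

**Lemma 3.** *Let $\mathbf Y=\mathbf W\mathbf C+\mathbf N$, where $\mathbf W$ has $K$ orthonormal columns and $\mathbf C$ is invertible. Suppose that every unit $\mathbf w$ in the range of $\mathbf W$ has $\max_{j\in T}|\mathbf b_j^H\mathbf w|\ge\tau'>0$, and that*
$$\xi:=\max_{j\in T}\|\mathbf b_j^H\mathbf N\|/\sigma_{\min}(\mathbf C)\le\tau'/(2K+2).$$
*Then Step 5 gives $\sigma_{\min}(\mathbf W^H\mathbf F)\ge\tau'/(2K)$.*

*Proof.* Each row $\mathbf b_j^H\mathbf Y\mathbf C^{-1}$ is within $\xi$ of $\mathbf b_j^H\mathbf W$, so these rows have rank $K$. By Cramer's rule and maximality, each row is a combination of the selected rows with coefficients of modulus at most $1$. Hence $\tau'-\xi\le K(\|\mathbf F^H\mathbf w\|+\xi)$ for every such $\mathbf w$. ∎

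### B. Proof of Theorem 1

Condition on $\mathbf S$ and the beams, and assume the conclusions of Lemma 1 and, when it applies, Lemma 2. Each failure probability below can be made an arbitrarily small constant by the choice of constants.

*Refinement.* The standard bound for subspace iteration is
$$\|\tilde{\mathbf U}\tilde{\mathbf U}^H-\mathbf U_K\mathbf U_K^H\|\le r^{t'}\|\mathbf F\|/\sigma_{\min}(\mathbf U_K^H\mathbf F).$$
It suffices to show that the last ratio is $n^{O(1)}$. If $n>M^{1/100}$, a Gaussian block has ratio at most $C\sqrt M$, and we are done.

*The case $\frac1{10}\log M<n\le M^{1/100}$.* Write $\mathbf Y=\mathbf U_K\mathbf C+\mathbf N$, with $\mathbf N$ orthogonal to $\mathbf U_K$. Then $\sigma_{\min}(\mathbf C)\ge\sigma_{\min}(\mathbf U_K^H\mathbf G)\ge c$. The entries of $\mathbf b_j^H\mathbf N$ are Gaussian with variance at most $r^{2t}$, and $\log J\le Cn$. Thus $\max_j\|\mathbf b_j^H\mathbf N\|\le Cr^t\sqrt n$. For large $C_4$, Lemma 3 gives $\sigma_{\min}(\mathbf U_K^H\mathbf F)\ge c/n$, while $\|\mathbf F\|\le\sqrt K$.

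From now on let $n\le\frac1{10}\log M$. We prove by induction that
$$j_1,\dots,j_K\in T_s\quad\text{and}\quad|T_s|\le Mx_s^{-3}. \tag{4}$$
For $z\sim\mathcal{CN}(0,\sigma^2)$ we use $\Pr\{|z|\ge u\}=e^{-u^2/\sigma^2}\le\sigma^2/u^2$ and $\Pr\{|z|<u\}\le u^2/\sigma^2$.

*Screening.* The statistic of $j_k$ has variance at least $(c_1\tau/2)^2$. So $j_k$ is lost with probability at most $C\vartheta^2/\tau^2$, which is small when $c_2$ is small.

Split each statistic into the part from the range of $\mathbf U_K$ and the part from its complement. A surviving beam has one part of modulus at least $\vartheta/2$. By Lemma 2(iii),
$$\mathbb E|T_1|\le C\kappa^{2t}e^n/\vartheta^2+J\exp(-\vartheta^2r^{-2t}/4).$$
The first term is at most $M^{1/5}$. For large $C_4$, the second is an arbitrarily small multiple of $Mx_1^{-3}$. Markov's inequality gives (4) for $s=1$.

*Distillation.* Assume (4) and $x_s<M^{1/6}$. Lemma 2(iv) gives $\|\mathbf P_{T_s}\mathbf E\mathbf P_{T_s}\|\le1/x_s$. The statistic of $\mathbf b=\mathbf b_{j_k}$ has standard deviation
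$$\|\mathbf P_{T_s}(\mathbf H+\mathbf E)\mathbf b\|\ge\mathbf b^H\mathbf H\mathbf b-1/x_s\ge\lambda_0\tau^2/2.$$
Summed over all rounds, the probability of losing some $j_k$ is at most $C\vartheta^2/\tau^4$. This is small when $c_2$ is small.

Next split each statistic into its $\mathbf H$ part and its $\mathbf E$ part. We have $x_s\ge4^{s-1}x_1$, and we may assume $x_1\ge32/\vartheta^2$. Therefore
$$\mathbb E\big[|T_{s+1}|\,\big|\,T_s\big]\le C4^se^n/\vartheta^2+M\exp(-4^{-s-1}\vartheta^2x_s^2)\le C4^sn^4e^n+Me^{-2x_s}.$$
There are at most $\log^*M$ rounds, because $x_{s+1}/6\ge e^{x_s/6}$ until the cap is reached. The first term is thus at most $M^{1/5}$. Since $Mx_{s+1}^{-3}=\max\{Me^{-x_s},\sqrt M\}$, the size bound in (4) fails at step $s+1$ with probability at most $M^{-3/10}+e^{-x_s}$. The sum over the rounds is small.

*Selection.* The final list contains every $j_k$ and has at most $\sqrt M$ elements. Write $\mathbf Y=\mathbf V\mathbf C+\mathbf N$, where
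$$\mathbf C=(\mathbf V^H\mathbf H\mathbf V)\mathbf V^H\mathbf P_T\mathbf G,\qquad\mathbf N=\mathbf E\mathbf P_T\mathbf G.$$
Lemma 2(i) gives $\mathbf V^H\mathbf P_T\mathbf V\succeq\tau^2\mathbf I$, so $\sigma_{\min}(\mathbf C)\ge c\tau$. Lemma 2(iv) gives $\max_{j\in T}\|\mathbf b_j^H\mathbf N\|\le CM^{-1/6}\sqrt{\log M}$. By Lemma 3, $\sigma_{\min}(\mathbf V^H\mathbf F)\ge\tau/(2K)$. Lemma 1 and Lemma 2(ii) then give $\sigma_{\min}(\mathbf U_K^H\mathbf F)\ge c/n$.

In every case, the number of products is at most $\log^*M+K(t+t'+1)$. ∎

### C. Reduction to a Gaussian Oracle

We turn to the model of Theorem 2. Write $\mathbf a=\mathbf a(\omega)$ and $f_{\mathbf v}(\omega)=\sqrt M\,\mathbf a^H\mathbf v$. By (1),
$$\int|f_{\mathbf v}|^2d\nu=\|\mathbf v\|^2. \tag{5}$$
For the $s$-th query $\mathbf v_s$, put $f_s=f_{\mathbf v_s}$. The output is treated as one last query, which is not answered.

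The *Gaussian oracle* answers a unit query $\mathbf v_s$ with a fresh sample
$$\mathbf y_s\sim\mathcal{CN}(\beta f_s\mathbf a,\ \mathbf I+\lambda\mathbf a\mathbf a^H),\qquad\beta=\lambda\sqrt{N/M}=O(1).$$
By Gram–Schmidt, an algorithm for $\mathbf S$ may be assumed to multiply by orthonormal vectors.

**Lemma 4.** *For each algorithm making $m=O(\log M)$ orthonormal queries to $\mathbf S$, there is a randomized algorithm making $m$ queries to the Gaussian oracle, such that the probabilities of*
$$\mathcal G=\{|f_s|^2\le M^{1/4}\text{ for all }s\le m+1\}$$
*in the two experiments differ by $o(1)$.*

*Proof.* Let $\mathbf P_s$ project onto the first $s$ queries. Put $\mathbf a_s=(\mathbf I-\mathbf P_s)\mathbf a$ and $\lambda_s=\lambda/(1+\lambda\|\mathbf P_s\mathbf a\|^2)$. Let $\mathbf S_s$ be the Schur complement of $N\mathbf S$ with respect to these queries. The difference $N\mathbf S-\mathbf S_s$ is the Nyström approximation, which is known from the answers.

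Given $\omega$ and the first $s$ answers, $\mathbf S_s$ is complex Wishart on the range of $\mathbf I-\mathbf P_s$, with $N-s$ degrees of freedom and covariance $\mathbf I+\lambda_s\mathbf a_s\mathbf a_s^H$. This follows by induction. With $\mathbf v=\mathbf v_{s+1}$, the next answer is equivalent to the pair
$$\rho=\mathbf v^H\mathbf S_s\mathbf v,\qquad\mathbf z=\rho^{-1/2}(\mathbf I-\mathbf P_{s+1})\mathbf S_s\mathbf v.$$
Regress the other rows of the underlying Gaussian data on the row in direction $\mathbf v$. With $k=\lambda_s|\mathbf a^H\mathbf v|^2$, this gives
$$\rho\sim(1+k)\,\mathrm{Gamma}(N-s),$$
$$\mathbf z\mid\rho\sim\mathcal{CN}\big(\sqrt\rho\,\lambda_{s+1}(\mathbf a^H\mathbf v)\mathbf a_{s+1},\ \mathbf I+\lambda_{s+1}\mathbf a_{s+1}\mathbf a_{s+1}^H\big).$$
The residual $\mathbf S_{s+1}$ is independent of this pair and has the asserted law.

Simulate the pair by an independent $\rho\sim\mathrm{Gamma}(N-s)$ and $\mathbf z=(\mathbf I-\mathbf P_{s+1})\mathbf y_{s+1}$. Stop both experiments at the first query that violates $\mathcal G$. Before stopping, $|\mathbf a^H\mathbf v|^2\le M^{-3/4}$ and $\lambda-\lambda_{s+1}\le CmM^{-3/4}$. Also $\mathbb E(\sqrt\rho-\sqrt N)^2\le\mathbb E(\rho-N)^2/N\le C$. The Kullback–Leibler (KL) divergence of one true step from one simulated step is therefore at most
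$$Nk^2+C(\lambda-\lambda_{s+1})^2+|\mathbf a^H\mathbf v|^2\,\mathbb E(\sqrt\rho\,\lambda_{s+1}-\sqrt N\lambda)^2\le CM^{-1/2}.$$
The chain rule and Pinsker's inequality finish the proof. ∎

For the Gaussian oracle we fix the random seed, so the algorithm is deterministic. Let $\Pr_0$ and $\mathbb E_0$ refer to the null experiment, in which the answers are standard Gaussian and independent of $\omega$. With $\zeta_s=\mathbf a^H\mathbf y_s$, the likelihood ratio of one answer is
$$\ell_s(\omega)=\frac1{1+\lambda}\exp\Big(|\zeta_s|^2-\frac{|\zeta_s-\beta f_s|^2}{1+\lambda}\Big). \tag{6}$$

### D. Analysis of the Initial Phase

**Lemma 5.** *Fix $\delta\in(0,1)$. There are $c,n_0>0$ such that the following holds for every integer $n$ with $n_0\le n<\chi(X)$. For some integer $t_0\in[c\log n,\log n]$, every algorithm for the Gaussian oracle satisfies*
$$\Pr\{|f_s|\le n^{1/5}\text{ for all }s\le t_0\}\ge1-2\delta.$$

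We use two Gaussian inequalities.

- *Maurey–Pisier* [17, Thm. 2.2]. Let $F$ be a Lipschitz vector-valued map, let $\Phi$ be convex, and let $\mathbf y,\mathbf h$ be independent standard Gaussians. Then $\mathbb E\Phi(F(\mathbf y)-\mathbb EF)\le\mathbb E\Phi(\frac\pi2\partial_{\mathbf h}F(\mathbf y))$.
- *Sudakov–Fernique* [15, Thm. 7.2.11]. If two centered real Gaussian processes satisfy $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

*Proof.* Set
$$Z=n^{1/5},\qquad\Gamma=2\beta+4\sqrt{1+\lambda}+2,\qquad t_0=\Big\lfloor\frac{\log(Z/(2\beta+2))}{\log(2+8\Gamma/\delta)}\Big\rfloor.$$
Let $\eta(\zeta)=\min\{1,(Z-|\zeta|)_+\}$. Define truncated likelihoods and the associated matrices by
$$\tilde\ell_s=\ell_s\,\eta(\zeta_s)^2,\qquad W_s=\prod_{i\le s}\tilde\ell_i,\qquad\boldsymbol\Pi_s=M\int W_s\,\mathbf a\mathbf a^Hd\nu.$$
Then $\tilde\ell_s\le e^{Z^2}$, $\mathbb E_0[\tilde\ell_s\mid\text{past}]\le1$, and $\boldsymbol\Pi_0=\mathbf I$.

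**Step 1: the large eigenvalues of $\boldsymbol\Pi_s$ carry little trace.** Let $\mathbf Q_s$ project onto the eigenspaces of $\boldsymbol\Pi_s$ with eigenvalue above $2$. We claim that
$$\mathbb E_0\operatorname{tr}(\boldsymbol\Pi_s\mathbf Q_s)\le Mn^{-1/2}\qquad(s\le t_0). \tag{7}$$

Put $\boldsymbol\Delta_i=\boldsymbol\Pi_i-\mathbb E_0[\boldsymbol\Pi_i\mid\text{past}]$. Then $\boldsymbol\Pi_s\preceq\mathbf I+\sum_{i\le s}\boldsymbol\Delta_i$. Since $x\le2(x-1)^2$ for $x>2$, eigenvalue monotonicity and the orthogonality of martingale increments give
$$\mathbb E_0\operatorname{tr}(\boldsymbol\Pi_s\mathbf Q_s)\le2\sum_{i\le s}\mathbb E_0\|\boldsymbol\Delta_i\|_F^2.$$
Let primes denote evaluation at a second direction $\omega'$, and put $b=\mathbf a^H\mathbf a'$. Then
$$\mathbb E_0\|\boldsymbol\Delta_i\|_F^2=M^2\iint|b|^2\,\mathbb E_0\big[W_{i-1}W'_{i-1}\operatorname{Cov}_0(\tilde\ell_i,\tilde\ell'_i\mid\text{past})\big]\,d\nu\,d\nu'. \tag{8}$$

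Suppose $|b|<1/n$. Under the null, $(\zeta_i,\zeta_i')$ is a standard complex Gaussian pair with correlation $b$. On $|\zeta_i|,|\zeta'_i|\le Z$, its density divided by the product of its marginals is at most
$$(1-|b|^2)^{-1}\exp\big(2|b|Z^2/(1-|b|^2)\big)\le e^{4Z^2/n}.$$
Hence the covariance in (8) is at most $e^{4Z^2/n}-1$, and $\mathbb E_0[W_{i-1}W'_{i-1}]\le e^{4(i-1)Z^2/n}$.

The remaining pairs have measure less than $e^{-n}/M$, because $n<\chi$. For them, the expectation in (8) is at most $\mathbb E_0[W_iW_i']\le e^{iZ^2}$. Summing over $i$ and using (1),
$$\sum_{i\le t_0}\mathbb E_0\|\boldsymbol\Delta_i\|_F^2\le M\big(e^{4t_0Z^2/n}-1+t_0e^{t_0Z^2-n}\big).$$
Since $t_0\le\log n$ and $Z^2=n^{2/5}$, this proves (7) for large $n_0$.

**Step 2: a normalized overlap stays bounded.** Let $\psi(f)=\min\{|f|,Z\}$, $D_0=1$, and $D_s(\omega)=\max\{2D_{s-1}(\omega),|f_s(\omega)|\}$. Note that $D_s$ is determined before the $s$-th answer. We claim that
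$$\Psi_s:=\mathbb E_0\sup_{\|\mathbf v\|\le1}\int\frac{W_s\,\psi(f_{\mathbf v})}{D_s}\,d\nu\le8\Gamma\qquad(s\le t_0). \tag{9}$$

By (5), $\Psi_0\le1$. Condition on the first $s-1$ answers, and denote the integral in (9) by $F_{\mathbf v}(\mathbf y_s)$. Its conditional mean is at most $\frac12\int W_{s-1}\psi(f_{\mathbf v})/D_{s-1}\,d\nu$. It is Lipschitz in $\mathbf y_s$. Apply the Maurey–Pisier inequality to the maximum over finitely many $\mathbf v$, and pass to the limit. This gives
$$\Psi_s\le\tfrac12\Psi_{s-1}+\tfrac\pi2\,\mathbb E_0\mathbb E_{\mathbf h}\sup_{\mathbf v}\partial_{\mathbf h}F_{\mathbf v}(\mathbf y_s). \tag{10}$$

Regard the real gradient $\nabla$ in the variable $\zeta_s$ as a complex number. For almost every $\mathbf y_s$,
$$\partial_{\mathbf h}F_{\mathbf v}=\operatorname{Re}\int\sqrt{W_s}\,\bar\varphi\,\psi(f_{\mathbf v})\,\mathbf a^H\mathbf h\,d\nu,\qquad\varphi=\frac{2\sqrt{W_{s-1}}\,\nabla\sqrt{\tilde\ell_s}}{D_s}.$$
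By (6), and because $\eta$ is $1$-Lipschitz,
$$|\varphi|\le\sqrt{W_{s-1}\ell_s}\,\big(2\beta|f_s|+4|\zeta_s-\beta f_s|+2\big)/D_s.$$
Under the law weighted by $\ell_s$, the variable $\zeta_s-\beta f_s$ is $\mathcal{CN}(0,1+\lambda)$. Also $D_s\ge\max\{1,|f_s|\}$. Writing $\|\cdot\|_2$ for the norm of $L^2(\nu)$, we obtain
$$\mathbb E_0\|\varphi\|_2^2\le\Gamma^2. \tag{11}$$

Now fix $\mathbf y_s$ as well, and split $\mathbf h=\mathbf Q_s\mathbf h+(\mathbf I-\mathbf Q_s)\mathbf h$.

*The part $\mathbf Q_s\mathbf h$.* By Cauchy–Schwarz, its contribution is at most $Z\|\varphi\|_2(\int W_s|\mathbf a^H\mathbf Q_s\mathbf h|^2d\nu)^{1/2}$ for every $\mathbf v$. The last integral has $\mathbf h$-mean $\operatorname{tr}(\boldsymbol\Pi_s\mathbf Q_s)/M$. By (7) and (11), the expected contribution is at most $Z\Gamma n^{-1/4}\le\Gamma$.

*The part $(\mathbf I-\mathbf Q_s)\mathbf h$.* Its contribution is $\operatorname{Re}(\mathbf c_{\mathbf v}^H\mathbf h)$, where $\mathbf c_{\mathbf v}=\mathcal T(\varphi\,\psi(f_{\mathbf v}))$ and
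$$\mathcal Tu=(\mathbf I-\mathbf Q_s)\int\sqrt{W_s}\,u\,\mathbf a\,d\nu.$$
We have $\mathcal T\mathcal T^*=(\mathbf I-\mathbf Q_s)\boldsymbol\Pi_s(\mathbf I-\mathbf Q_s)/M$, so $\|\mathcal T\|^2\le2/M$. Since $\psi$ is $1$-Lipschitz,
$$\|\mathbf c_{\mathbf v}-\mathbf c_{\mathbf v'}\|^2\le2(\mathbf v-\mathbf v')^H\boldsymbol\Omega(\mathbf v-\mathbf v'),\qquad\boldsymbol\Omega=\int|\varphi|^2\mathbf a\mathbf a^Hd\nu.$$
Compare with the process $\sqrt2\operatorname{Re}(\mathbf v^H\boldsymbol\Omega^{1/2}\mathbf h)$. The Sudakov–Fernique inequality yields
$$\mathbb E_{\mathbf h}\sup_{\mathbf v}\operatorname{Re}(\mathbf c_{\mathbf v}^H\mathbf h)\le\sqrt{2\operatorname{tr}\boldsymbol\Omega}=\sqrt2\,\|\varphi\|_2.$$

Substituting both bounds in (10) gives $\Psi_s\le\frac12\Psi_{s-1}+\frac\pi2(1+\sqrt2)\Gamma\le\frac12\Psi_{s-1}+4\Gamma$. This proves (9).

**Step 3: return to the true experiment.** Let $\mathcal A_s$ be the event that $|\zeta_i|\le Z-1$ for all $i\le s$. On $\mathcal A_s$, the weight $W_s$ equals the full likelihood ratio. The query $\mathbf v_{s+1}$ depends only on the answers. Hence (9) gives
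$$\mathbb Eq_s\le8\Gamma,\qquad q_s:=\mathbf 1_{\mathcal A_s}\psi(f_{s+1})/D_s.$$
By Markov's inequality and the AM–GM inequality, with probability at least $1-\delta$,
$$\prod_{s<t_0}(2+q_s)\le(2+8\Gamma/\delta)^{t_0}\le Z/(2\beta+2). \tag{12}$$
For large $n_0$, with probability at least $1-\delta$ we also have $|\zeta_s-\beta f_s|\le Z/2-1$ for all $s\le t_0$.

On these two events, we show by induction that $\mathcal A_s$ holds and $D_s\le\prod_{i<s}(2+q_i)$. This is trivial for $s=0$. If it holds for some $s<t_0$, then (12) gives $\psi(f_{s+1})=q_sD_s\le Z/(2\beta+2)<Z$. So $|f_{s+1}|=q_sD_s$. It follows that $D_{s+1}\le(2+q_s)D_s$ and $|\zeta_{s+1}|\le Z-1$, which completes the induction. In particular, $|f_s|\le Z$ for all $s\le t_0$. ∎

### E. Proof of Theorem 2

By Lemma 4, it suffices to show that $\Pr(\mathcal G)\ge1-3\delta$ for the Gaussian oracle, and then to replace $\delta$ by $\delta/4$.

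Let $n=\chi-1\le\sqrt{2M}$. If $n\ge n_0$, take $t_0$ from Lemma 5. Otherwise set $t_0=0$. Define
$$z_0=\max\{n,n_0\},\qquad z_{k+1}=\exp(z_k^2).$$
Assign the threshold $u_s=n^{2/5}$ to the queries $s\le t_0$, and $u_{t_0+k}=z_k$ for $k\ge1$. Call query $s$ *bad* if $|f_s|^2>u_s$. By Lemma 5, one of the first $t_0$ queries is bad with probability at most $2\delta$.

For $k\ge0$, let $\mathcal B_k$ be the event that query $t_0+k+1$ is the first bad one. Consider the experiment that stops at the first bad query, or after $t_0+k$ answers. By (6), answer $s$ contributes at most $\beta^2u_s+\lambda$ to the KL divergence from the null. Since $t_0n^{2/5}\le z_0$, the total divergence is at most $C(z_0+\dots+z_k)\le2Cz_k$.

Under the null, the queries are independent of $\omega$. So (5) gives $\Pr_0(\mathcal B_k)\le1/z_{k+1}$. The data-processing inequality now yields
$$\Pr(\mathcal B_k)\le\frac{\mathrm{KL}+\log2}{\log(1/\Pr_0(\mathcal B_k))}\le\frac{C'}{z_k}.$$
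These probabilities sum to at most $\delta$ when $n_0$ is large. Thus no query is bad, with probability at least $1-3\delta$.

It remains to count the thresholds that are at most $M^{1/4}$. The first $t_0$ are, since $n\le\sqrt{2M}$. Moreover $3z_{k+1}^2\le\exp(3z_k^2)$, so $z_k\le\log M$ whenever $k\le\log^*M-\log^*z_0-C$. Hence the number of initial thresholds at most $M^{1/4}$ is at least
$$t_0+\log^*M-\log^*z_0-C\ \ge\ \log^*M+c\log\chi-C'.$$
Increasing $C'$ by one accounts for the output vector. ∎

### F. Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* The upper bound is Theorem 1(a), because $|1/\tilde P_{\rm music}-1/P_{\rm music}|$ is at most the distance between the two projectors.

For the lower bound, let $\mathbf u$ be the leading eigenvector of $\mathbf S$, and take $\varepsilon_0=c_1^2/6$. By Lemma 1, $|\mathbf u^H\mathbf a(\omega)|\ge c_1$ at the true direction, with probability $1-o(1)$. Given a successful output $\tilde P$, choose $\hat\omega$ that minimizes $1/\tilde P$ to within $\varepsilon$. Then
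$$|\mathbf u^H\mathbf a(\hat\omega)|^2\ge c_1^2-3\varepsilon\ge c_1^2/2.$$
A constant number of power iterations from $\mathbf a(\hat\omega)$ gives a unit vector within $c_1/2$ of $\mathbf u$, up to phase. Its correlation with $\mathbf a(\omega)$ is at least $c_1/2$. This procedure succeeds with probability at least $2/3-o(1)$ and uses $Q_\varepsilon(X)+O(1)$ products. Apply Theorem 2 with $\delta=1/2$. ∎

*Proof of Proposition 1.* Write $m(n)=M\nu\{|B|\ge1/n\}$. By (1) and Markov's inequality,
$$\mathcal E-n^{-2}\le m(n)\le n^4\mathcal E.$$
For $n=\lceil\sqrt{2/\mathcal E}\rceil$, the left side is at least $n^{-2}\ge e^{-n}$, so $\chi\le n$. For $n=\chi$, the right side gives $\log(1/\mathcal E)\le\chi+4\log\chi\le3\chi$.

Finally, let $X\subset\{0,\dots,L-1\}$ and $|\omega|\le2\pi/(3L)$. The phases $(x-\frac{L-1}2)\omega$ lie in $[-\pi/3,\pi/3]$, so $|B(\omega)|\ge1/2$. Hence $m(2)\ge2M/(3L)$, and
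$$\chi\le\max\{2,\lceil\log(3L/(2M))\rceil\}\le2+\log(L/M).\qquad∎$$
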